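# A Short Convergence Proof for the Alternated Inertial Subgradient Extragradient Method for Equilibrium and Fixed Point Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the weak convergence theorem of Amir et al. for a pseudomonotone equilibrium problem and a quasi-nonexpansive mapping. The extrapolated points are eventually Fejér monotone at every step, so even and odd iterations need no separate analysis, and the whole sequence converges. We keep the original parameter range and make explicit five conditions that the original proof uses without listing them: a global Lipschitz-type bound, half-spaces containing the feasible set, demiclosedness, weak upper semicontinuity, and Mann weights bounded away from zero. Examples show that the statement is false if any one of these is omitted. The last can be weakened to divergence of the sum of the weights, and no further.

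*Key words and phrases.* equilibrium problem; fixed point problem; subgradient extragradient method; alternated inertia; Fejér monotonicity.

## 1. Introduction

This paper concerns the computation of a point that solves an equilibrium problem and is also fixed by a given mapping. Such problems arise when an optimization problem, a variational inequality or a game has an extra constraint described by an operator.

Let $\mathcal X$ be a real Hilbert space, $\mathcal D\subset\mathcal X$ a nonempty closed convex set, and $\mathcal L:\mathcal X\times\mathcal X\to\mathbb R$ a bifunction vanishing on the diagonal. We write $EP$ for the set of $p\in\mathcal D$ such that

$$\mathcal L(p,y)\ge0\quad\text{for all }y\in\mathcal D. \tag{1.1}$$

Given $\mathcal T:\mathcal X\to\mathcal X$ with fixed point set $F(\mathcal T)$, the problem is to find a point of

$$\Gamma=EP\cap F(\mathcal T). \tag{1.2}$$

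Korpelevich's extragradient method [2] was adapted to (1.1) by Tran et al. [3]. In 2011, Censor et al. [4] replaced the feasible set in its second step by a half-space, and in 2017 Hieu [5] carried this device over to equilibrium problems.

In 2015, Mu and Peng [6] proposed applying inertia only at every second iteration. Iutzeler and Hendrickx [7] studied the resulting scheme for an averaged operator $G$:

$$x_{n+1}=\begin{cases}Gx_n,&n\text{ even},\\ G\big(x_n+\gamma_n(x_n-x_{n-1})\big),&n\text{ odd}.\end{cases}$$

They also pointed out the equivalence between alternated inertia and alternated relaxation [7, Section 3.3]. Alternated inertia was later applied to variational inequalities [8], to equilibrium problems [9], and to variational inequalities with a fixed point constraint [10].

In 2026, Amir et al. [1] combined alternated inertia, a self-adaptive subgradient extragradient step and a Mann step to solve (1.2). Their Theorem 3.1 asserts weak convergence of the even iterates. Their argument, the only one we know for this theorem, expands an even and an odd iteration together, collects the coefficients of five residuals, and then identifies the weak cluster points. Our contributions are as follows.

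(a) We prove the theorem, for the whole sequence, from an inequality for a single iteration. The inertial step is read as a relaxation, following [7]. One application of the Cauchy–Schwarz inequality then replaces the two-iteration computation (3.24)–(3.31) of [1]. The extragradient estimate, derived there in (3.5)–(3.20), becomes the sum of two inequalities.

(b) The statement in [1] is false with only its listed hypotheses. We prove it under those hypotheses (Assumption 3.1) and five further conditions used in the original proof (Assumption 3.2), and we show that none of the five can be omitted.

(c) With the other hypotheses unchanged, we weaken the condition $\liminf\tau_n>0$ on the Mann weights to $\sum\tau_n=\infty$, which is best possible.

The individual tools are known. Adding two three-point inequalities is familiar from the analysis of prox-methods [11]. Our Cauchy–Schwarz step is the mechanism behind the composition rule for strongly quasi-nonexpansive operators [12, Corollary 2.1.47], and uniqueness of the limit follows Opial [13]. All these steps are proved below, and no result of [1] is used.

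Section 2 collects the definitions and one elementary lemma. Section 3 contains the algorithm, the proofs and the examples, and Section 4 concludes.

## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$. For $a,b\in\mathcal X$ and every real $s$,

$$\|(1-s)a+sb\|^2=(1-s)\|a\|^2+s\|b\|^2-s(1-s)\|a-b\|^2. \tag{2.1}$$

**Definition 2.1.** On a set $C\subset\mathcal X$, the bifunction $\mathcal L$ is

1. *pseudomonotone* if $\mathcal L(x,y)\ge0$ implies $\mathcal L(y,x)\le0$ for $x,y\in C$;
2. *of Lipschitz type* if, for some $c>0$ and all $x,y,z\in C$,
$$\mathcal L(x,z)-\mathcal L(x,y)-\mathcal L(y,z)\le c\big(\|x-y\|^2+\|y-z\|^2\big).$$

The second property is the Lipschitz condition used in [1], with $c$ the larger of its two constants.

**Definition 2.2.** The mapping $\mathcal T$ is *quasi-nonexpansive* if $\|\mathcal Tx-p\|\le\|x-p\|$ for all $x\in\mathcal X$ and $p\in F(\mathcal T)$. The mapping $I-\mathcal T$ is *demiclosed at zero* if $x_k\rightharpoonup x$ and $\mathcal Tx_k-x_k\to0$ imply $x\in F(\mathcal T)$.

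**Lemma 2.1** (three-point inequality). *Let $h:\mathcal X\to\mathbb R$ be convex, let $t\in\mathcal X$, and let $x$ minimize $\psi=h+\|\cdot-t\|^2$ over a convex set $C$. Then $\psi(x)+\|y-x\|^2\le\psi(y)$ for all $y\in C$.*

*Proof.* For $0<s<1$, minimality, convexity and (2.1) give
$$\psi(x)\le\psi\big((1-s)x+sy\big)\le(1-s)\psi(x)+s\psi(y)-s(1-s)\|y-x\|^2.$$
Subtract $(1-s)\psi(x)$, divide by $s$, and let $s\downarrow0$. ∎

## 3. Main Results

We first recall the hypotheses and the method of [1].

**Assumption 3.1.**

- (c1) $\mathcal L$ is pseudomonotone and of Lipschitz type on $\mathcal D$.
- (c2) Every function $\mathcal L(x,\cdot)$ is convex and subdifferentiable on $\mathcal X$.
- (c3) $\mathcal T$ is quasi-nonexpansive.
- (c4) $\Gamma\ne\emptyset$.
- (c5) $0<\mu<1$, $\ \frac{1-\mu}4<\theta<\frac{1-\mu}2$, $\ \mu<\Phi<1-2\theta$, and $0<\tau_n<\min\left\{\frac{1-\Phi-2\theta}{2\theta},\frac{1-\theta}{1+\theta}\right\}$.

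**Algorithm 3.1.** Take $u_0,u_1\in\mathcal X$ and $\delta_1>0$. For $n\ge1$, proceed as follows.

**Step 1.** Put $t_n=u_n$ for even $n$, and $t_n=u_n+\theta(u_n-u_{n-1})$ for odd $n$.

**Step 2.** Compute

$$\begin{aligned}
v_n&=\arg\min_{y\in\mathcal D}\Big\{\delta_n\mathcal L(t_n,y)+\tfrac12\|y-t_n\|^2\Big\},\\
z_n&=\arg\min_{y\in\mathcal X_n}\Big\{\delta_n\mathcal L(v_n,y)+\tfrac12\|y-t_n\|^2\Big\},\\
u_{n+1}&=(1-\tau_n)z_n+\tau_n\mathcal Tz_n,
\end{aligned}$$

where $\mathcal X_n=\{y:\langle t_n-\delta_n\mathcal U_n-v_n,\,y-v_n\rangle\le0\}$ and $\mathcal U_n$ is a subgradient of $\mathcal L(t_n,\cdot)$ at $v_n$.

**Step 3.** With

$$S_n=\|t_n-v_n\|^2+\|v_n-z_n\|^2,\qquad E_n=\mathcal L(t_n,z_n)-\mathcal L(t_n,v_n)-\mathcal L(v_n,z_n),$$

put $\delta_{n+1}=\min\{\delta_n,\mu S_n/(2E_n)\}$ if $E_n>0$, and $\delta_{n+1}=\delta_n$ otherwise.

The proof in [1] also uses the following conditions, at the places indicated in brackets.

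**Assumption 3.2.**

- (h1) $\mathcal L$ is of Lipschitz type on all of $\mathcal X$. [Lemma 3.1 there, at points that may lie outside $\mathcal D$.]
- (h2) $\mathcal U_n$ is chosen so that $\mathcal D\subset\mathcal X_n$. [Inequality (3.8).]
- (h3) $I-\mathcal T$ is demiclosed at zero. [Conclusion (3.36).]
- (h4) $\mathcal L(\cdot,y)$ is sequentially weakly upper semicontinuous on $\mathcal D$ for each $y\in\mathcal D$. [The limit after (3.37).]
- (h5) $\liminf\tau_n>0$. [The limits (3.32).]

Condition (h2) is the usual choice of subgradient. The optimality condition for $v_n$ says precisely that such a choice exists.

We follow the sequence $\{t_n\}$. Put $\theta_n=\theta$ for even $n$ and $\theta_n=0$ for odd $n$. Since $u_n=t_n$ for even $n$, Step 1 gives

$$t_{n+1}=(1+\theta_n)u_{n+1}-\theta_nt_n\qquad(n\ge1). \tag{3.1}$$

Fix $\sigma\in(\mu,\Phi)$, and set

$$r_n=\mathcal Tz_n-z_n,\qquad R_n=(1-\sigma)S_n+\tau_n(1-\tau_n)\|r_n\|^2.$$

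In the next two lemmas, Assumption 3.1, (h1) and (h2) are in force.

**Lemma 3.1.** *The step sizes converge to a positive limit, and there is $N$ such that*

$$\|z_n-y\|^2\le\|t_n-y\|^2-(1-\sigma)S_n+2\delta_n\mathcal L(v_n,y)\qquad(n\ge N,\ y\in\mathcal D). \tag{3.2}$$

*Proof.* By (h1), $E_n\le cS_n$. Hence $\{\delta_n\}$ is nonincreasing and bounded below by $\min\{\delta_1,\mu/(2c)\}$. Thus $\delta_n/\delta_{n+1}\to1$, and Step 3 gives $2\delta_nE_n\le\mu(\delta_n/\delta_{n+1})S_n\le\sigma S_n$ for all $n$ from some $N$ on.

The objective defining $v_n$ has the subgradient $g=\delta_n\mathcal U_n+v_n-t_n$ at $v_n$, and $\mathcal X_n=\{y:\langle g,y-v_n\rangle\ge0\}$. So $v_n$ minimizes that objective over $\mathcal X_n$ too. Apply Lemma 2.1 on $\mathcal X_n$ to both minimizers, with comparison points $z_n$ and $y\in\mathcal D\subset\mathcal X_n$:

$$\begin{aligned}
2\delta_n\mathcal L(t_n,v_n)+\|v_n-t_n\|^2+\|z_n-v_n\|^2&\le2\delta_n\mathcal L(t_n,z_n)+\|z_n-t_n\|^2,\\
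2\delta_n\mathcal L(v_n,z_n)+\|z_n-t_n\|^2+\|y-z_n\|^2&\le2\delta_n\mathcal L(v_n,y)+\|y-t_n\|^2.
\end{aligned}$$

Add these and use $2\delta_nE_n\le\sigma S_n$. ∎

The next lemma shows that the extrapolation costs at most a fixed fraction of the decrease just obtained.

**Lemma 3.2.** *There is $\varepsilon\in(0,1)$ such that, for $n\ge N$ and $p\in\Gamma$,*

$$\theta\|u_{n+1}-t_n\|^2\le(1-\varepsilon)R_n, \tag{3.3}$$

$$\|t_{n+1}-p\|^2\le\|t_n-p\|^2-\varepsilon R_n. \tag{3.4}$$

*Proof.* The upper bounds on $\tau_n$ in (c5) say that $2\theta(1+\tau_n)<1-\Phi$ and $\theta(1+\tau_n)<1-\tau_n$. Therefore

$$\frac{2\theta}{1-\Phi}+\frac{\theta\tau_n}{1-\tau_n}<\frac1{1+\tau_n}+\frac{\tau_n}{1+\tau_n}=1.$$

Put $\varepsilon=\frac{2\theta}{1-\Phi}-\frac{2\theta}{1-\sigma}$. Since $u_{n+1}-t_n=(v_n-t_n)+(z_n-v_n)+\tau_nr_n$, the Cauchy–Schwarz inequality gives

$$\theta\|u_{n+1}-t_n\|^2\le\Big(\frac{2\theta}{1-\sigma}+\frac{\theta\tau_n}{1-\tau_n}\Big)R_n\le(1-\varepsilon)R_n.$$

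Next, $\mathcal L(v_n,p)\le0$ by pseudomonotonicity. So (2.1), (c3) and (3.2) yield

$$\|u_{n+1}-p\|^2\le\|z_n-p\|^2-\tau_n(1-\tau_n)\|r_n\|^2\le\|t_n-p\|^2-R_n. \tag{3.5}$$

Finally, (3.1) and (2.1) with $s=-\theta_n$ give

$$\|t_{n+1}-p\|^2-\|t_n-p\|^2=(1+\theta_n)\Big(\|u_{n+1}-p\|^2-\|t_n-p\|^2+\theta_n\|u_{n+1}-t_n\|^2\Big). \tag{3.6}$$

By (3.5) and (3.3), the last bracket is at most $-\varepsilon R_n$. ∎

We can now prove the main theorem.

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, the sequence $\{u_n\}$ of Algorithm 3.1 converges weakly to a point of $\Gamma$. In particular, so does $\{u_{2n}\}$.*

*Proof.* By (3.4), $\|t_n-p\|$ converges for every $p\in\Gamma$, the sequence $\{t_n\}$ is bounded, and $\sum R_n<\infty$. Using (3.3) and $1-\tau_n>\theta$, we obtain

$$v_n-t_n\to0,\qquad z_n-t_n\to0,\qquad u_{n+1}-t_n\to0,\qquad\sum\tau_n\|r_n\|^2<\infty. \tag{3.7}$$

(i) *Every weak cluster point of $\{t_n\}$ lies in $EP$.* If $t_{n_k}\rightharpoonup q$, then $v_{n_k}\rightharpoonup q$, so $q\in\mathcal D$. For $y\in\mathcal D$, (3.2) gives
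$$2\delta_n\mathcal L(v_n,y)\ge\|z_n-y\|^2-\|t_n-y\|^2\to0.$$
Since $\lim\delta_n>0$, (h4) gives $\mathcal L(q,y)\ge0$.

(ii) *If $t_{n_k}\rightharpoonup q$ and $r_{n_k}\to0$, then $q\in\Gamma$.* This follows from (i), $z_{n_k}\rightharpoonup q$ and (h3).

(iii) *At most one weak cluster point lies in $\Gamma$.* For weak cluster points $p$ and $q$, the quantity

$$\|t_n-q\|^2-\|t_n-p\|^2=\langle2t_n-p-q,\,p-q\rangle \tag{3.8}$$

tends to $\|p-q\|^2$ along subsequences with weak limit $p$, and to $-\|p-q\|^2$ along those with weak limit $q$. If $p,q\in\Gamma$, it converges, so $p=q$.

By (h5) and (3.7), $r_n\to0$. Hence (ii) and (iii) show that $\{t_n\}$ converges weakly to a point of $\Gamma$. By (3.7), $\{u_n\}$ has the same weak limit. ∎

This completes the proof of the theorem of [1]. The rest of the section determines how far Assumption 3.2 is needed. We first allow the weights to approach zero, using a level-crossing argument of a kind familiar from stochastic approximation.

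**Theorem 3.2.** *Under Assumption 3.1, (h1)–(h4) and $\sum\tau_n=\infty$, the sequence $\{u_n\}$ converges weakly to a point of $\Gamma$.*

*Proof.* Statements (3.7) and (i)–(iii) did not use (h5). By (3.7), $\liminf\|r_n\|=0$, so $\{t_n\}$ has a weak cluster point $p\in\Gamma$. Suppose that it has another one, $q\ne p$. Then $q\in EP$ by (i). Put

$$\ell=\lim\|t_n-p\|^2,\qquad d_n=\|t_n-q\|^2.$$

By (3.8), both $\ell+\|p-q\|^2$ and $\ell-\|p-q\|^2$ are subsequential limits of $\{d_n\}$.

The sequences $\{z_n\}$ and $\{\mathcal Tz_n\}$ are bounded, so $\|\mathcal Tz_n-q\|^2\le\|z_n-q\|^2+M\|r_n\|$ for some $M$. Thus (3.5) holds for $q$ with the extra term $M\tau_n\|r_n\|$. Then (3.6) and (3.3) give

$$d_{n+1}\le d_n+2M\tau_n\|r_n\|\qquad(n\ge N).$$

There is $\eta>0$ such that $\|r_n\|\ge\eta$ for all large $n$ with $d_n<\ell$. Otherwise (ii) and (iii) would give a subsequence with $d_n<\ell$ and $t_n\rightharpoonup p$, although $d_n\to\ell+\|p-q\|^2$ along any such subsequence.

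Set $m_n=\min\{d_n,\ell\}\ge0$. If $d_n\ge\ell$, then $m_{n+1}\le m_n$. Together with the preceding bounds, this gives

$$m_{n+1}\le m_n+(2M/\eta)\,\tau_n\|r_n\|^2\quad\text{for all large }n.$$

The last term is summable, so $\{m_n\}$ converges. But it has the distinct subsequential limits $\ell$ and $\ell-\|p-q\|^2$, a contradiction. Hence $t_n\rightharpoonup p$, and $u_n\rightharpoonup p$ by (3.7). ∎

Each example below satisfies Assumption 3.1 and all but one of (h1)–(h5). In each, $\Gamma=\{0\}$ and $u_{2n}=t_{2n}$ converges weakly to a nonzero point. We take $\mu=\frac1{10}$, $\theta=\frac14$ and $\Phi=\frac15$, so that (c5) reads $0<\tau_n<\frac35$. We also take $u_0=u_1=t_1$ and, unless otherwise stated, $\tau_n=\frac12$ and $\delta_1=1$. With $\lambda_n=1+\theta_n$, relation (3.1) reads $t_{n+1}=t_n+\lambda_n(u_{n+1}-t_n)$.

**Example 3.1** (without (h1)). Let $\mathcal X=\mathbb R$, $\mathcal D=\{0\}$, $\mathcal T=I$, $\delta_1=\frac1{10}$ and $t_1=1$. Define $a_1=1$, $a_{n+1}=a_n-\lambda_n10^{-n}$ and $b_n=a_n-10^{-n}$. All these numbers exceed $\frac12$. Let $\mathcal L(x,y)=A(x)(y-x)$, where

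$$A(a_n)=1+10^n\,\frac{a_n^2+b_n^2}{2b_n},\qquad A=1\text{ elsewhere}.$$

If $t_n=a_n$ and $\delta_n=10^{-n}$, then $v_n=0$ and $\delta_nA(a_n)>a_n$. So $\mathcal X_n=[0,\infty)$, $z_n=b_n$, $\delta_{n+1}=10^{-n-1}$ and $t_{n+1}=a_{n+1}$. By induction, $t_n=a_n$ for all $n$, and the limit is positive.

**Example 3.2** (without (h2)). Let $\mathcal X=\mathcal D=\mathbb R^2$ and

$$\mathcal L(x,y)=x_1y_2-x_2y_1+f(y)-f(x),\qquad f(y)=\max\{y_1-1,0\}.$$

Then $\mathcal L(x,y)+\mathcal L(y,x)=0$, and (h1) holds with $c=\frac12$. Let $\mathcal T(1,-1)=(1,1)$ and $\mathcal T=0$ elsewhere, and start at $t_1=(1,0)$. If $t_n=(1,0)$ and $\delta_n=1$, then $v_n=(1,-1)$. The subgradient $\mathcal U_n=(1,1)$ gives $\mathcal X_n=\{y:y_1\ge1\}$, $z_n=v_n$, $E_n=0$ and $u_{n+1}=(1,0)$. The iteration therefore stays at $(1,0)$.

**Example 3.3** (without (h3) or (h5)). Let $\mathcal X=\mathcal D=\mathbb R$, $\mathcal L=0$ and $t_1=2$, so that $z_n=t_n$.

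First let $\mathcal Tx=(x+1)/2$ for $x>1$ and $\mathcal Tx=0$ otherwise. Only (h3) fails. Here $t_{n+1}-1=(1-\lambda_n/4)(t_n-1)$, so $t_n\to1$.

Next let $\mathcal T=0$, and take any parameters satisfying (c5) with $\sum\tau_n<\infty$. Then $t_{n+1}=(1-\lambda_n\tau_n)t_n$ with $\lambda_n\tau_n<1$, so $t_n$ has a positive limit. The condition on the weights in Theorem 3.2 is thus necessary.

**Example 3.4** (without (h4)). We use a slowly turning sequence, in the spirit of Hundal [14]. Let $\{e_k\}$ be the standard basis of $\ell^2$. Let the unit vectors $g_1=e_1,g_2,\dots$ pass from $e_k$ to $e_{k+1}$ along a quarter circle in $2^k$ equal steps, for $k=1,2,\dots$. Put $x_1=g_1$ and $x_{n+1}=\langle x_n,g_{n+1}\rangle g_{n+1}$. Then $x_n\rightharpoonup0$. The squared angles are summable, so $\|x_n\|$ decreases strictly to a positive limit. Define

$$Gx_n=x_n+\frac2{\lambda_n}(x_{n+1}-x_n),\qquad G=0\text{ elsewhere}.$$

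Then $F(G)=\{0\}$. Since $x_{n+1}\perp x_{n+1}-x_n$ and $|2/\lambda_n-1|\le1$, the mapping $G$ is quasi-nonexpansive. If $y_j-Gy_j\to0$, then some subsequence of $\{y_j\}$ either tends to $0$ in norm or is a subsequence of $\{x_n\}$. Hence $I-G$ is demiclosed at zero.

The function $\varphi(x)=\inf_n(\|x-x_n\|+2^{-n})$ is $1$-Lipschitz and satisfies $\varphi(x_n)\le2^{-n}$. It is positive because $\{x_n\}$ has no norm cluster point. On $\mathcal X=\mathbb R\times\ell^2$, take

$$\mathcal D=[0,\infty)\times\ell^2,\qquad\mathcal L\big((a,x),(b,y)\big)=\varphi(x)(b-a),\qquad\mathcal T(a,x)=(a,Gx).$$

This bifunction is pseudomonotone and satisfies (h1) with $c=\frac12$. Start at $t_1=(2,x_1)$. By induction, $\delta_n=1$, $\mathcal X_n=\mathcal X$ and

$$t_n=(a_n,x_n),\qquad v_n=z_n=\big(a_n-\varphi(x_n),x_n\big),\qquad a_{n+1}=a_n-\lambda_n\varphi(x_n)\ge\tfrac34.$$

Thus $t_n\rightharpoonup(a,0)$ for some $a\ge\frac34$.

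## 4. Conclusion

Written in terms of its extrapolated points, Algorithm 3.1 is a relaxed iteration, and (c5) guarantees that the relaxation preserves a fixed fraction of the decrease at every sufficiently late step. Under Assumptions 3.1 and 3.2, weak convergence of the whole sequence follows from this one inequality and Opial's argument. None of (h1)–(h4) can be omitted, and (h5) can be weakened exactly to $\sum\tau_n=\infty$.
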